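# SAMPLE EXPONENTS FOR PREDICTORS OF LOW SEPARATION RANK IN NOISY POLYNOMIAL SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_i=f(u\cdot X_i)+D^a\xi_i$, with standard Gaussian inputs in $\mathbb R^D$, an unknown unit vector $u$, fixed $a>0$, and a known fixed centered polynomial $f$ of Hermite rank at least three. Under Gaussian noise, low-degree polynomials in the labels are known to have a sample exponent $B_f(a)$ for expected squared prediction error. We remove the polynomial hypothesis. Below $B_f(a)$ by any fixed margin, every sum of $\exp(D^c)$ products of a function of the design and a function of the label vector has asymptotically trivial worst-teacher risk. Here $c>0$ is explicit, and the functions need only be measurable. Above $B_f(a)$, polynomially many products suffice. We also determine the exponent of this class for noise densities proportional to $\exp(-|y|^\beta/\beta)$, $1/2\le\beta<2$, and attain it in polynomial time. Low-degree label polynomials keep the exponent $B_f(a)$ for all these laws, and can be arbitrarily far from optimal. Under Laplace noise, polynomial time achieves exponent $1+3a$ for every such link, whereas $B_f(a)$ is unbounded over links.

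## 1 INTRODUCTION

Anonymous (2027) finds the sample exponent at which low-degree polynomials in the training labels can predict a noisy polynomial ridge function. That lower bound lets the learner process the design freely. The labels, however, must enter through a polynomial, and the noise must be Gaussian. We show that a bound on the number of label features can replace the polynomial hypothesis, with no change in the exponent. For other noise laws the two classes can have different exponents.

Write $h_q=\mathrm{He}_q/\sqrt{q!}$, and fix $f=\sum_{q=p}^Pc_qh_q$ with $3\le p\le P$, $c_p\ne0$ and $\sum_qc_q^2=1$. The $N\ge1$ observations are

$$X_i\sim\mathcal N(0,I_D),\qquad Y_i=f(u\cdot X_i)+s\xi_i,\qquad s=D^a,\qquad\|u\|=1.\tag{1}$$

All inputs and noise variables are independent. The noise has density $w(y)\propto\exp(-|y|^\beta/\beta)$ for a fixed $\beta\in[1/2,2]$. Thus $\beta=2$ is standard Gaussian and $\beta=1$ is Laplace. Only $u$ is unknown. The target is $f(u\cdot x)$ at an independent standard Gaussian query $x$, so predicting zero has risk one.

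For standard Gaussian $Z$ and $1\le j\le p$, let $m_j$ be the least $m\ge1$ with $\mathbb E[h_j(Z)f(Z)^m]\ne0$. Orthogonality gives $m_p=1$ and $m_j\ge2$ for $j<p$. By Lemma Q.1 of Anonymous (2027), $m_j=\infty$ exactly when $f$ is even and $j$ is odd. For $\mu\in[1,\infty]^p$ with $\mu_p=1$, put

$$B(\mu;a)=\min\left\{\min_{2\le j\le p}\Big(\frac j2+2\mu_ja\Big),\ \min_{3\le j\le p}\Big(1+2a\,\frac{(j-2)\mu_1+\mu_j}{j-1}\Big)\right\}.\tag{2}$$

The exponent of that paper is $B_f(a)=B((m_j);a)$. For $f=h_3$ it is $\min\{1+4a,3/2+2a\}$.

Take $f=h_3$, Gaussian noise, $a=1/8$ and $N=\lceil D^{21/16}\rceil$. Corollary G.3 of Anonymous (2027) shows that detection and unrestricted prediction succeed here, while label polynomials of degree $D^{1/1792}$ fail. Our main theorem excludes every combination of $\exp(D^{1/38})$ arbitrary functions of the label vector, with weights that are arbitrary functions of the design.

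### 1.1 Earlier bounds and what is added

The closest result is Corollary Q.4 of Anonymous (2027), which uses the cumulant method of Schramm and Wein (2022). Damian et al. (2024) prove detection lower bounds for single-index models that restrict the degree in the inputs instead. Defilippis et al. (2026) identify $m_2$ as the index governing message passing at high noise for even links. In the spiked Wigner model, Fu et al. (2026) prove polynomial estimation bounds up to nearly linear degree.

Several works go beyond polynomials. Low coordinate degree permits arbitrary functions of a few observations at a time (Hopkins, 2018; Kunisky, 2024). Hsieh et al. (2026) derive indistinguishability statements for certain symmetric statistics from low-degree bounds. Our features may each depend on all the labels, need no symmetry, and are bounded in a regime where detection can be easy.

Dimension arguments show that a space of query functions chosen without the labels needs dimension of order $D^p$ (Kamath et al., 2020; see also arXiv:2612.25634). Those bounds do not involve $N$ and stop at polynomial dimension. Ours continues to $\exp(D^c)$ and locates a threshold in $N$.

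The passage from degree to rank is modeled on the pattern matrix method of Sherstov (2011) and the work of Shi and Zhu (2009). Our change of basis is related to the transform of Forster (2002) and is a regularized form of the scatter estimator of Kent and Tyler (1991). The additional difficulty is that risk controls a predictor only under the joint law of design and labels. This law can be far from the product of its marginals.

Infinite noise moments are known to limit polynomials (Kunisky, 2021; Anonymous, 2027, Proposition Q.6). The separation in Section 3 holds for a log-concave law. The index $\beta+1/2$ used there is the classical index of a density with a cusp (Ibragimov and Has'minskii, 1981).

## 2 The rank class and main result

Write $X=(X_1,\dots,X_N)$ and $Y=(Y_1,\dots,Y_N)$, and let $R$ be an independent seed. A predictor belongs to $\mathcal S_K$ if

$$\widehat f(x)=\sum_{k=1}^KA_k(X,x,R)\,V_k(Y,x,R)\tag{3}$$

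for real measurable functions $A_k,V_k$ that do not depend on $u$. We assume no bound, continuity or integrability for these functions. The least such $K$ is the *separation rank*, in the terminology of Beylkin and Mohlenkamp (2002). For a class $\mathcal C$, define

$$\mathcal R(\mathcal C)=\inf_{\widehat f\in\mathcal C}\ \sup_{\|u\|=1}\mathbb E_u\big(\widehat f(x)-f(u\cdot x)\big)^2.$$

Let $\mathcal P_L$ be the polynomials of degree at most $L$ in $Y$ with coefficients measurable in $(X,x,R)$. Counting monomials gives $\mathcal P_L\subseteq\mathcal S_{(N+1)^L}$. More generally, a degree-$L$ polynomial in any $M$ statistics of the label vector has rank at most $(M+1)^L$. The statistics may be signs, ranks, quantiles or the outputs of any program run on $Y$. The same count applies with $X$ and $Y$ exchanged. Ranks are subadditive under sums and submultiplicative under products.

**Theorem 2.1.** *Let the noise be Gaussian. Fix $f$, real numbers $a,\eta>0$, and*

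$$0<c<\min\{a/P,\ \eta/(p+4)\}.$$

*There is a constant $C$ such that, for all sufficiently large $D$,*

$$\mathcal R(\mathcal S_K)\ge1-D^{-\min\{\eta,1\}/2}\qquad\text{if }N\le D^{B_f(a)-\eta}\text{ and }K\le\exp(D^c),\tag{4}$$

$$\mathcal R(\mathcal S_K)\le D^{-\eta/2}\qquad\text{if }N\ge D^{B_f(a)+\eta}\text{ and }K\ge D^C.\tag{5}$$

*The predictor in (5) uses polynomially many real-arithmetic operations and comparisons.*

The new content is (4). It implies that the low-degree exponent survives any separate re-encoding of the design and the labels into polynomially many real numbers. It also recovers the exponent for $\mathcal P_L$, over a wider range of $L$ than Corollary Q.4 of Anonymous (2027) and without using that corollary. The construction for (5) is adapted from that paper.

### 2.1 Proof structure

Appendix A reduces rank to cumulants for a general prior and a general high-noise channel. The main step shows that a predictor with unit second moment can be written, outside an event of small probability, as $\hat A(X)\cdot\hat V(Y)$ with

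$$\|\hat V\|\le1,\qquad\log\|\hat A\|=O\big(\log(KD)\log D\big).$$

To prove this we put the label features in a regularized isotropic position. We then show that their conditional second-moment matrix, given the design and teacher, controls the unconditional one. The comparison uses Taylor extrapolation in the signal strength, and it holds in all $K$ directions at once.

Once the factors are bounded, the noise damps every interaction among more than $L=O(\log(KD)\log D)$ labels to a negligible size. The remaining interactions are controlled by cumulants in which each observation appears once. Appendix B bounds these cumulants for model (1). Appendix C gives the predictors.

### 2.2 Noise with a cusp

For $\beta<2$ put $\sigma=\beta+1/2$, and for $\beta=2$ put $\sigma=\infty$. Define

$$\mu_j=\begin{cases}\min\{m_j,\sigma\},&m_j<\infty,\\ \infty,&m_j=\infty,\end{cases}\qquad B_{f,\sigma}(a)=B(\mu;a).\tag{6}$$

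**Theorem 2.2.** *For every fixed $\beta\in[1/2,2]$, Theorem 2.1 holds for noise density $w$ with $B_{f,\sigma}(a)$ in place of $B_f(a)$.*

Theorem 2.1 is the case $\beta=2$, and the appendices prove both together.

### 2.3 Statistical comparison

Under Gaussian noise the unrestricted exponent is $1+2a<B_f(a)$ (Anonymous, 2027, Corollary 2.5). Finite rank already attains it, so (4) cannot hold for every $c$.

**Proposition 2.3.** *Let the noise be Gaussian, fix $r>1+2a$, and put $N=\lceil D^r\rceil$ and $K=(2N^2+1)^N$. Then $\mathcal R(\mathcal S_K)\to0$.*

*Proof.* Theorem D.6 and Corollary D.8 of Anonymous (2027) give a learner with vanishing risk at this sample size whose output always has $L^2$ norm one. Divide $[-N,N]$ into cells of length $1/N$. Use the seed to replace each label by a uniform point of its cell, and replace labels outside $[-N,N]$ by zero. The law of the data changes in total variation by at most

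$$N\left(\frac{\|w'\|_1}{sN}+\frac{1+s^2}{N^2}\right)\to0.$$

The loss integrated over the query is at most four, so the risk still vanishes. For a fixed seed, the new predictor depends on $Y$ only through one of $K$ cell patterns. □

## 3 Efficient prediction before polynomial prediction

For label polynomials, the exponent does not depend on $\beta$.

**Theorem 3.1.** *Fix $f$, $\beta\in[1/2,2]$ and $a,\eta>0$. There are $c'>0$ and an integer $L_0$ such that, as $D\to\infty$,*

$$\mathcal R(\mathcal P_L)\to1\quad\text{if }N\le D^{B_f(a)-\eta}\text{ and }L\le D^{c'},$$

$$\mathcal R(\mathcal P_L)\to0\quad\text{if }N\ge D^{B_f(a)+\eta}\text{ and }L\ge L_0.$$

**Corollary 3.2.** *Under Laplace noise, the exponent of Theorem 2.2, which is attained in polynomial time, is*

$$B_{f,3/2}(a)=\begin{cases}\min\{1+3a,\ p/2+2a\},&f\text{ even},\\[2pt] \min\{1+(3-\tfrac1{p-1})a,\ p/2+2a\},&\text{otherwise}.\end{cases}$$

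*It is strictly smaller than $B_f(a)$ whenever $0<a<(p-2)/2$. For every $a,r>0$ there is a fixed link with $B_f(a)>r$.*

Appendix D proves both statements. They show that the polynomial lower bound extends to Laplace noise, but cannot there be extended to polynomial-time algorithms. The only nonpolynomial operation in the faster algorithm is testing whether a label lies in a fixed interval.

Table 1: Sample exponents for $f=h_3$, in the degree and rank ranges of Theorems 3.1 and 2.2.

| Noise | Label polynomials | Low separation rank |
|---|---|---|
| Gaussian | $\min\{1+4a,\,3/2+2a\}$ | $\min\{1+4a,\,3/2+2a\}$ |
| Laplace | $\min\{1+4a,\,3/2+2a\}$ | $\min\{1+5a/2,\,3/2+2a\}$ |
| $\beta=1/2$ | $\min\{1+4a,\,3/2+2a\}$ | $1+2a$ |

All statements fix the link and a positive margin. We do not claim that the range of $c$ is optimal. The lower bounds concern expected squared error, so they do not exclude predictors that are usually accurate but have large rare errors. They also do not cover all efficient algorithms, since thresholding a joint function of $X$ and $Y$ need not preserve low rank.

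## A Lower bound for low separation rank

This appendix does not use the single-index structure. Let $U$ and $X$ be independent random elements. Let $Z_1,\dots,Z_N$ be real functions of $(X,U)$ that are iid with law $\gamma$, and write $Z=(Z_i)$. Given $(X,U)$, the labels are independent with $Y_i\sim\mathsf P_{Z_i}$. The target is a real function $F(U)$ with finite fourth moment.

Call the channel $(\mathsf P_z)$ *$\varepsilon$-flat* if there are a probability measure $\mathsf Q$, a measurable function $\psi$ and a set $I$ with $\gamma(I)\ge1-\varepsilon$ such that, for all $z$ and $y$,

$$|\psi|\le\tfrac14,\qquad\int\psi(z,\cdot)\,d\mathsf Q=0,\qquad\int\psi(\cdot,y)\,d\gamma=0,$$

and

$$\mathsf P_z\ge(1-\varepsilon)\widetilde{\mathsf P}_z\quad(z\in I),\qquad\text{where }\widetilde{\mathsf P}_z=(1+\psi(z,\cdot))\,\mathsf Q.\tag{7}$$

For $z\in\mathbb R^N$, let $\widetilde{\mathsf P}_z$ denote the product measure. Labels $\widetilde Y$ drawn from $\widetilde{\mathsf P}_Z$ have marginal law $\mathsf Q^N$. By (7), they can be coupled with $Y$ so that

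$$\mathbb P\{Y\ne\widetilde Y\}\le2N\varepsilon.\tag{8}$$

For $S\subseteq[N]$ put $\psi_S=\prod_{i\in S}\psi(Z_i,y_i)$. Let $\kappa_S(X,y)$ be the joint cumulant over $U$ of $F$ and the variables $\psi(Z_i,y_i)$, $i\in S$. Grouping the moment–cumulant formula by the block containing $F$ gives

$$\mathbb E_U[F\psi_S]=\sum_{T\subseteq S}\kappa_T\,\mathbb E_U\psi_{S\setminus T}.\tag{9}$$

Define

$$\mathcal E_L=\sum_{|S|\le L}4^{|S|}\,\mathbb E_X\int\kappa_S^2\,d\mathsf Q^N.$$

**Theorem A.1.** *Let $N,K\ge1$ and $0<\delta\le1/2$. Put*

$$J=\lceil\log_2(2K/\delta^2)\rceil,\qquad H^2=6K(N+1)^J/\delta^2,\qquad L=\lceil2\log_2(H/\delta)\rceil.$$

*Suppose the channel is $\varepsilon$-flat and $8N\varepsilon H^2\le\delta^2$. For any measurable $\mathbb R^K$-valued functions $A$ and $V$, the statistic $g=A(X)\cdot V(Y)$ satisfies*

$$\mathbb E(g-F)^2\ge\mathbb EF^2-8\mathcal E_L-32\sqrt\delta\,\|F\|_4^2.$$

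We use the orthogonal Efron–Stein decomposition $\phi=\sum_S\phi_S$ in $L^2(\mathsf Q^N)$, entrywise for vectors and matrices. The component $\phi_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

### A.1 Extrapolation to independent labels

**Lemma A.2.** *Let $G(y)$ be a measurable positive semidefinite matrix with $\|G(y)\|_F\le1$. There is a symmetric matrix function $\Delta$ such that, for every $z\in\mathbb R^N$,*

$$\int G\,d\mathsf Q^N\preceq(N+1)^J\int G\,d\widetilde{\mathsf P}_z+\Delta(z),\qquad\text{and}\qquad\mathbb E\|\Delta(Z)\|_F^2\le4^{-J}.$$

*Proof.* Write $\psi_i=\psi(z_i,y_i)$ and consider the matrix polynomial

$$\Phi(t)=\int G\prod_i(1+t\psi_i)\,d\mathsf Q^N=\sum_kt^k\Phi_k(z).$$

Its Taylor coefficients at one are

$$\frac{\Phi^{(j)}(1)}{j!}=\int G\sum_{|S|=j}\prod_{i\in S}\frac{\psi_i}{1+\psi_i}\,d\widetilde{\mathsf P}_z.$$

Each fraction has modulus at most one and $G\succeq0$. Hence $\pm\Phi^{(j)}(1)/j!\preceq\binom Nj\Phi(1)$, and

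$$\sum_{j=0}^J(-1)^j\frac{\Phi^{(j)}(1)}{j!}\preceq(N+1)^J\Phi(1).$$

For $k\ge1$ we have $\sum_{j\le J}(-1)^j\binom kj=(-1)^J\binom{k-1}J$. The left side therefore equals $\Phi(0)-\Delta(z)$, where

$$\Delta=(-1)^{J+1}\sum_{k>J}\binom{k-1}J\Phi_k.$$

This proves the matrix inequality.

The map $\phi\mapsto\int\phi\,\psi(z,\cdot)\,d\mathsf Q$ from $L^2(\mathsf Q)$ to $L^2(\gamma)$ has norm at most $1/4$. It annihilates constants, and its values have mean zero. Consequently $\Phi_k=\sum_{|S|=k}\int G_S\psi_S\,d\mathsf Q^N$. The terms for different $S$ are orthogonal in $L^2(\gamma^N)$, and each has norm at most $4^{-|S|}\|G_S\|$. Since $\binom{k-1}J\le2^k$,

$$\mathbb E\|\Delta(Z)\|_F^2\le\sum_{|S|>J}4^{|S|}16^{-|S|}\|G_S\|^2\le4^{-J}.\qquad\square$$

### A.2 Bounding the factors

**Lemma A.3.** *In the setting of Theorem A.1, suppose $\mathbb Eg^2=1$. There are measurable sets $\mathcal X,\mathcal Y$ and functions $\hat A,\hat V$ such that*

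$$g\,\mathbf 1_{\mathcal X}(X)\mathbf 1_{\mathcal Y}(Y)=\hat A(X)\cdot\hat V(Y),\qquad\|\hat A\|\le H,\qquad\|\hat V\|\le1$$

*everywhere, and $\mathbb P\{(X,Y)\notin\mathcal X\times\mathcal Y\}\le8\delta$.*

*Proof.* Choose $M$ with $\mathsf Q^N\{\|V\|>M\}\le\delta$, and put $V_0=V\mathbf 1\{\|V\|\le M\}$. Choose $\nu>0$ with $\mathbb P\{\nu\|A(X)\|^2>1\}\le\delta$, and put $\rho=\delta/K$. Over positive definite $K\times K$ matrices $\Sigma$, minimize

$$\int\log(1+V_0^\top\Sigma V_0)\,d\mathsf Q^N+\nu\operatorname{tr}\Sigma-\rho\log\det\Sigma.$$

The integral is smooth and nonnegative. The other two terms together diverge when an eigenvalue tends to zero or infinity. A minimizer therefore exists. At the minimizer set

$$V_1=\Sigma^{1/2}V_0,\qquad A_1=\Sigma^{-1/2}A,\qquad G=\frac{V_1V_1^\top}{1+\|V_1\|^2}.$$

Conjugating the first-order condition by $\Sigma^{1/2}$ gives

$$\int G\,d\mathsf Q^N+\nu\Sigma=\rho I_K.\tag{10}$$

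The trace of (10) shows that $\mathsf Q^N\{\|V_1\|>1\}\le2\delta$. Let $\mathcal Y=\{\|V\|\le M,\ \|V_1\|\le1\}$. By (8), $\mathbb P\{Y\notin\mathcal Y\}\le4\delta$.

Each of the following events fails with probability at most $\delta$:

$$Z\in I^N,\qquad\mathbb E[g^2\mid X,U]\le1/\delta,\qquad\nu\|A\|^2\le1,\qquad\|\Delta(Z)\|_F\le\rho/2.$$

For the last, use Lemma A.2, Markov's inequality and the choice of $J$. Suppose all four hold. On $I^N$, (7) and $N\varepsilon\le1/2$ show that $\widetilde{\mathsf P}_Z$ is at most twice the conditional law of $Y$. Also $A_1^\top G(y)A_1\le(A\cdot V(y))^2$. Evaluate (10) at the vector $A_1(X)$ and apply Lemma A.2:

$$\rho\|A_1\|^2\le\frac{2(N+1)^J}\delta+\frac\rho2\|A_1\|^2+1.$$

This gives $\|A_1\|\le H$. The set $\mathcal X=\{\|A_1\|\le H\}$ depends only on $X$ and has probability at least $1-4\delta$. Take $\hat A=A_1\mathbf 1_{\mathcal X}$ and $\hat V=V_1\mathbf 1_{\mathcal Y}$. □

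### A.3 The cumulant certificate

The last part of the following proof is an Efron–Stein form of the argument of Schramm and Wein (2022).

*Proof of Theorem A.1.* The claim is immediate if $\mathbb Eg^2$ is zero or infinite. Otherwise it suffices to show that

$$\mathbb E[Fg]\le2\sqrt{\mathcal E_L}+4\delta^{1/4}\|F\|_4\qquad\text{whenever }\mathbb Eg^2=1.\tag{11}$$

Indeed, if $b$ is the right side, scaling gives $\mathbb E(g-F)^2\ge\mathbb EF^2-2b\|g\|_2+\|g\|_2^2\ge\mathbb EF^2-b^2$.

Let $\hat g(X,y)=\hat A(X)\cdot\hat V(y)$ come from Lemma A.3. Hölder's inequality and (8) give

$$|\mathbb E[F(g-\hat g(X,Y))]|\le(8\delta)^{1/4}\|F\|_4,\qquad\|\hat g(X,Y)-\hat g(X,\widetilde Y)\|_2\le2H\sqrt{2N\varepsilon}\le\delta.\tag{12}$$

In particular $\|\hat g(X,\widetilde Y)\|_2\le1+\delta$.

For a function $\phi$ of one label, define

$$\mathcal T_z\phi=\int\phi\,d\widetilde{\mathsf P}_z+\frac12\Big(\phi-\int\phi\,d\mathsf Q\Big).$$

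Since $\widetilde{\mathsf P}_z\ge\frac34\mathsf Q$, the variance of $\phi$ under $\widetilde{\mathsf P}_z$ is at least $3/4$ of its variance under $\mathsf Q$. Thus $\mathcal T_z$ is a contraction from $L^2(\widetilde{\mathsf P}_z)$ to $L^2(\mathsf Q)$. The tensor product $\mathcal T_Z=\bigotimes_i\mathcal T_{Z_i}$ is also a contraction, and $\int\mathcal T_Z\phi\,d\mathsf Q^N=\int\phi\,d\widetilde{\mathsf P}_Z$. Below, norms of functions of $(X,U,y)$ use an independent $y\sim\mathsf Q^N$. We have $\|\mathcal T_Z\hat g\|\le1+\delta$.

If $\phi$ has $\mathsf Q$-mean zero, then $\mathcal T_z\phi(y)=\int\phi\,\psi(z,\cdot)\,d\mathsf Q+\phi(y)/2$. Under $\gamma\otimes\mathsf Q$ this has mean zero and squared norm at most $(\frac1{16}+\frac14)\|\phi\|^2\le\frac12\|\phi\|^2$. The functions $\mathcal T_Z\hat V_S$ are therefore orthogonal, with squared norms at most $2^{-|S|}\|\hat V_S\|^2$. Split $\hat g=\hat g^{\le}+\hat g^{>}$ into the components with $|S|\le L$ and $|S|>L$. The pointwise bound on $\hat A$ gives

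$$\|\mathcal T_Z\hat g^{>}\|\le H2^{-L/2}\le\delta.$$

It follows that

$$|\mathbb E[F\hat g^{>}(X,\widetilde Y)]|\le\delta\|F\|_2,\qquad\|\mathcal T_Z\hat g^{\le}\|\le1+2\delta\le2.\tag{13}$$

Put $\bar g=\mathbb E_U\mathcal T_Z\hat g^{\le}$. Jensen's inequality gives $\|\bar g\|\le2$. Expanding the tensor product shows that its Efron–Stein components are

$$\bar g_T=2^{-|T|}\sum_{S\supseteq T,\ |S|\le L}\int\hat g_S\,\mathbb E_U\psi_{S\setminus T}\,d\mathsf Q^{S\setminus T}.$$

By (9) and Cauchy–Schwarz,

$$\mathbb E[F\hat g^{\le}(X,\widetilde Y)]=\sum_{|S|\le L}\mathbb E_X\!\int\hat g_S\,\mathbb E_U[F\psi_S]\,d\mathsf Q^N=\sum_{|T|\le L}2^{|T|}\mathbb E_X\!\int\kappa_T\bar g_T\,d\mathsf Q^N\le2\sqrt{\mathcal E_L}.$$

The errors in (12) and (13) total at most $((8\delta)^{1/4}+2\delta)\|F\|_4\le4\delta^{1/4}\|F\|_4$. This proves (11). □

## B The single-index channel

We return to (1) and divide the labels by $s$, which does not change $\mathcal S_K$. From now on $Z$ is a scalar standard Gaussian with law $\gamma$. Constants may depend on $f,\beta,a,\eta$, and $D$ is large.

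### B.1 Flatness and signal strengths

**Lemma B.1.** *The channel is $\varepsilon$-flat with $\varepsilon=\exp(-c_0s^{1/P})$ for some $c_0>0$. In the expansion $\psi(z,y)=\sum_{j\ge1}h_j(z)\zeta_j(y)$, the numbers $\lambda_j^2=\int\zeta_j^2\,d\mathsf Q$ satisfy*

$$\lambda_j^2\le Cs^{-2\mu_j}\log s\quad(j\le p),\qquad\sum_{j\ge1}\lambda_j^2\le Cs^{-2}\log s.$$

*Here $\mu_j$ is given by (6), and $s^{-\infty}=0$.*

*Proof.* **Flatness.** Put

$$I=\{|f|\le\sqrt s\},\qquad t(z)=f(z)\mathbf 1_I(z)/s,\qquad\Omega=\{|y|\le s^{1/(3\beta)}\}.$$

Let $\widetilde p_z$ be the density $w(\cdot-t(z))$ conditioned on $\Omega$. Let $\mathsf Q$ have density $q=\mathbb E\widetilde p_Z$, and set $\psi=(\widetilde p_z/q-1)\mathbf 1_\Omega$. Both mean-zero conditions hold by construction. Gaussian tails give $\gamma(I^c)\le\varepsilon$. Conditioning removes mass at most $\exp(-c_0s^{1/3})\le\varepsilon$, which gives (7).

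Let $y\in\Omega$ and $|t|\le s^{-1/2}$. Then $|\log w(y-t)-\log w(y)|$ is at most $2s^{-1/4}$ if $\beta\le1$, and at most $(|y|+1)^{\beta-1}|t|\le2s^{-1/3}$ if $\beta\ge1$. Hence $w(y-t)/w(y)\to1$ uniformly in this range, and $|\psi|\le1/4$.

**A Taylor estimate.** Write $\|\phi\|_*^2=\int_\Omega\phi^2/w$. For $k\ge1$ let $v_k=(-1)^kw^{(k)}/k!$, multiplied by $\mathbf 1\{|y|\ge1/s\}$ when $\beta<2$. For a fixed integer $m\ge1$, put

$$e_t=w(\cdot-t)-w-\sum_{1\le k<m}t^kv_k.$$

We claim that, for $|t|\le s^{-1/2}$,

$$\|e_t\|_*^2\le C(1+s|t|)^{2m+5}\,s^{-2\min\{m,\sigma\}}\log s.\tag{14}$$

If $\beta=2$, Taylor's theorem gives $|e_t|\le C|t|^m(1+|y|^m)w(y)$ on $\Omega$, which suffices.

Let $\beta<2$. On each half-line, $w^{(k)}/w$ is a linear combination of the powers $|y|^{i\beta-k}$ with $1\le i\le k$. Thus $|w^{(k)}|\le C(|y|^k+|y|^{\beta-k})w$. Put $\bar t=|t|+1/s$. On $\Omega\cap\{|y|\ge2\bar t\}$, Taylor's theorem gives $|e_t|\le C\bar t^m(|y|^m+|y|^{\beta-m})w$. This region contributes at most

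$$C\bar t^{2m}\Big(1+\int_{2\bar t}^1y^{2\beta-2m}\,dy\Big)\le C\bar t^{2\min\{m,\sigma\}}\log s.$$

On $|y|<2\bar t$ we have $|w(y-t)-w(y)|\le C\bar t^\beta$ and $|t^kv_k|\le C\bar t^\beta(s\bar t)^k$. That region contributes at most $C\bar t^{2\sigma}(s\bar t)^{2m}$. Since $s\bar t=1+s|t|$ and $2\sigma\le5$, (14) follows.

**The coefficients.** We have $\lambda_j\le2\|\mathbb E[h_j(Z)\widetilde p_Z]\|_*$ and $\|\widetilde p_z-w(\cdot-t(z))\|_*\le C\varepsilon$. If $m_j<\infty$, take $m=m_j$. For $1\le k<m$, the vanishing of $\mathbb E[h_jf^k]$ gives $|\mathbb E[h_j(Z)t(Z)^k]|\le C\sqrt\varepsilon$. Also $\mathbb Eh_j(Z)=0$ and $\|v_k\|_*\le s^C$. By Minkowski's inequality, (14) and $s|t(Z)|\le|f(Z)|$,

$$\lambda_j\le2\,\mathbb E\big[|h_j(Z)|\,\|e_{t(Z)}\|_*\big]+s^C\sqrt\varepsilon\le Cs^{-\mu_j}\sqrt{\log s}.$$

If $m_j=\infty$, then $j$ is odd and $\psi$ is even in $z$, so $\lambda_j=0$. Finally,

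$$\sum_j\lambda_j^2=\int_\Omega\frac{\operatorname{Var}(\widetilde p_Z(y))}{q(y)}\,dy\le2\,\mathbb E\|\widetilde p_Z-w\|_*^2.$$

Apply (14) with $m=1\le\sigma$ to finish. □

### B.2 Bounding the cumulants

Let $U$ be uniform on $\{\pm D^{-1/2}\}^D$. Then $Z_i=U\cdot X_i$ are iid standard Gaussians, as Appendix A requires. For a fixed query $x$, take $F=f(U\cdot x)$.

Let $\mathbf h_j(x)$ be the symmetric tensor with $\langle v^{\otimes j},\mathbf h_j(x)\rangle=h_j(v\cdot x)$ for unit $v$. The map $\Theta\mapsto\langle\Theta,\mathbf h_j\rangle$ is an isometry from symmetric tensors onto the $j$th Gaussian chaos.

**Lemma B.2.** *For $k\ge1$ and $0\le\theta\le1$,*

$$\sum_{|S|=k}4^k\,\mathbb E_{x,X}\!\int\kappa_S^2\,d\mathsf Q^N\le\big((pk)^{p+4}\Lambda\big)^k,\qquad\Lambda=4N\sum_{j\ge1}\lambda_j^2D^{-1-\theta(\min\{j,p\}/2-1)}.$$

*Proof.* Let $\mathsf K(q,\mathbf j)$ be the joint cumulant tensor of $U^{\otimes q},U^{\otimes j_1},\dots,U^{\otimes j_k}$. Because the prior is finite, $\kappa_S$ is a finite sum of products with one factor for $x$ and one for each independent pair $(X_i,y_i)$. We may therefore expand each factor in $L^2$. Multilinearity and orthogonality give

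$$\mathbb E_{x,X}\int\kappa_S^2\,d\mathsf Q^N=\sum_qc_q^2\sum_{j_1,\dots,j_k\ge1}\|\mathsf K(q,\mathbf j)\|_F^2\prod_i\lambda_{j_i}^2.\tag{15}$$

Put $n=q+\sum_ij_i$ and $d=\max\{k,\frac12\sum_i\min\{j_i,p\}\}$, so that $k\le d\le pk/2$. We claim

$$\|\mathsf K(q,\mathbf j)\|_F^2\le(pk)^{(p+4)k}D^{-d}.\tag{16}$$

The absolute coefficients in the partition formula for a cumulant of $k+1$ variables sum to at most $(k+1)^{k+1}\le(2k)^{2k}$.

First suppose $n\ge2d$. Let $r=U\cdot U'$ for an independent copy $U'$. Each partition contributes a tensor product of moments $\mathbb EU^{\otimes n_b}$ with $\sum_bn_b=n$. By Hölder's inequality, $|r|\le1$ and Khintchine's inequality, its squared norm is

$$\prod_b\mathbb Er^{n_b}\le\mathbb E|r|^n\le\mathbb E|r|^{2d}\le(2d/D)^d.$$

This gives (16).

If $n<2d$, then necessarily $d=k$. An entry of $\mathsf K$ has $n$ coordinate indices, divided among $k+1$ factors, and modulus at most $(2k)^{2k}D^{-n/2}$. Form a bipartite multigraph with one edge per index, joining its factor to its coordinate value. If this graph is disconnected, the factors split into independent groups and the entry vanishes. If it is connected, at most $n-k$ distinct values occur. There are thus at most $n^nD^{n-k}$ nonzero entries, and $n^n\le(2k)^{2k}$. This again gives (16).

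A maximum dominates a convex combination, so $d\ge\sum_i[1+\theta(\min\{j_i,p\}/2-1)]$. Insert this in (15) and (16), factor the sum, and use $\binom Nk\le N^k$. □

### B.3 The exponent

*Proof of the lower bounds in Theorems 2.1 and 2.2.* Write $B=B(\mu;a)$ and $\ell_j(\theta)=1+\theta(j/2-1)+2\mu_ja$. We first find $\theta\in[0,1]$ with $\ell_j(\theta)\ge B$ for all $j\le p$.

If $\ell_1(1)\ge B$, take $\theta=1$. Otherwise, the second family in (2) at $j=p$ gives $B\le1+2\mu_1a=\ell_1(0)$. We can then choose $\theta$ with $\ell_1(\theta)=B$. The function $\ell_2$ is constant and at least $B$. For $j\ge3$,

$$\frac{(j-2)\ell_1(\theta)+\ell_j(\theta)}{j-1}=1+2a\,\frac{(j-2)\mu_1+\mu_j}{j-1}\ge B,$$

so $\ell_j(\theta)\ge B$.

For this $\theta$ and $N\le D^{B-\eta}$, Lemma B.1 gives $\Lambda\le CD^{-\eta}\log D$. Here the second bound of that lemma handles all orders $j\ge p$ together.

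Fix the query and seed, and apply Theorem A.1 with $\delta=D^{-2}$. For $K\le\exp(D^c)$, both $\log H$ and $L$ are $O(D^c\log D)$. The condition $8N\varepsilon H^2\le\delta^2$ holds because $c<a/P$. Also $(pL)^{p+4}\Lambda\le1/2$ because $c<\eta/(p+4)$. The empty set contributes $\sum_qc_q^2\,\mathbb E(U\cdot U')^q\le1/D$ to $\mathbb E_x\mathcal E_L$. Lemma B.2 now gives

$$\mathbb E_x\mathcal E_L\le D^{-1}+\Lambda\sum_{k\ge1}(pk)^{p+4}2^{1-k}=O(D^{-1}+D^{-\eta}\log D).$$

Furthermore $\mathbb E_x\mathbb EF^2=1$ and $\mathbb E_x\|F\|_4^2\le(\mathbb Ef(Z)^4)^{1/2}$. Averaging over the query and seed shows that the prior risk is at least $1-O(D^{-1}+D^{-\eta}\log D)$. The worst-teacher risk is no smaller. □

## C Prediction algorithms

The Gram matrices, pilot contractions and tensor output below are those of Anonymous (2027, Proposition Q.5), building on Damian et al. (2024). We allow interval indicators as label transformations and use products of constant length.

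**Proposition C.1.** *Fix $f$, $\beta\in[1/2,2]$ and $a,\eta>0$. Let $\mu$ be either $(m_j)$ or the vector in (6), and put $B=B(\mu;a)$. There is a predictor using at most $D^{B+\eta}$ observations with worst-teacher risk $O(D^{-\eta})$. It is a polynomial of bounded degree in the inputs, query, labels and indicators $\mathbf 1\{Y_i\in I_j\}$ of at most $p$ fixed intervals. When $\mu=(m_j)$, no indicators are used.*

A polynomial of bounded degree in polynomially many variables has polynomial rank and evaluation cost. The proposition therefore gives the upper bounds in Theorems 2.1, 2.2 and 3.1.

### C.1 Label transformations

**Lemma C.2.** *If $\mu_j<\infty$, then $n$ observations give a tensor $S_j$ with mean $u^{\otimes j}$ and covariance at most $\omega_jI$, where $\omega_j=Cs^{2\mu_j}/n$.*

*Proof.* Write $Y=f(Z)+s\xi$. We construct $\varphi$ with $\mathbb E[h_j(Z)\varphi(Y)]=1$ and $\mathbb E[\varphi(Y)^2\mid Z]\le Cs^{2\mu_j}(1+Z^2)^C$. If $\mu_j=m_j$, the binomial theorem shows that $\varphi(y)=y^{m_j}/\mathbb E[h_jf^{m_j}]$ works.

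Otherwise $\mu_j=\sigma$ and $\beta<2$. Define the continuous function $\Psi(y)=\mathbb E[h_j(Z)|y-f(Z)|^\beta]$. The classical identity $|v|^\beta=c_\beta\int_0^\infty(1-\cos\theta v)\theta^{-1-\beta}\,d\theta$, with $c_\beta>0$, gives

$$\mathbb E[h_j(Z)\Psi(f(Z))]=-c_\beta\int_0^\infty\big|\mathbb E[h_j(Z)e^{i\theta f(Z)}]\big|^2\,\theta^{-1-\beta}\,d\theta.$$

The transform inside the integral has a nonzero $m_j$th derivative at zero, so the right side is negative. Hence $\int_{I_j}\Psi\ne0$ for some bounded interval $I_j$. Since $w(v)=w(0)(1-|v|^\beta/\beta)+O(|v|^{2\beta})$ for all $v$,

$$\mathbb E[h_j(Z)\mathbf 1\{Y\in I_j\}]=-\frac{w(0)}\beta\,s^{-1-\beta}\int_{I_j}\Psi+O(s^{-1-2\beta}).$$

Also $\mathbb P\{Y\in I_j\mid Z\}\le C/s$. The normalized indicator thus has conditional second moment at most $Cs^{2\beta+1}=Cs^{2\sigma}$.

Set $S_j=n^{-1}\sum_i\varphi(Y_i)\mathbf h_j(X_i)$. Its mean follows from $\mathbb E[\mathbf h_j(X_i)\mid u\cdot X_i]=h_j(u\cdot X_i)u^{\otimes j}$. For a fixed tensor $\Theta$, Cauchy–Schwarz and Gaussian hypercontractivity give

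$$n\operatorname{Var}\langle S_j,\Theta\rangle\le Cs^{2\mu_j}\|\langle\Theta,\mathbf h_j\rangle\|_4^2\le Cs^{2\mu_j}\|\Theta\|_F^2.\qquad\square$$

### C.2 Matrix products and expected risk

*Proof of Proposition C.1.* Put $t=\lceil1/\eta\rceil$ and $n=\lfloor D^{B+\eta}/(pPt+1)\rfloor$. Every tensor copy below uses a fresh block of $n$ observations. We first construct a matrix $M$ with $\mathbb EM=uu^\top$ such that, for unit vectors $v,v'$ and some $\epsilon=O(D^{-\eta})$,

$$\mathbb E(v^\top Mv')^2\le(1+\epsilon)(u\cdot v)^2(u\cdot v')^2+\epsilon/D.\tag{17}$$

Suppose $B=j/2+2\mu_ja$ for some $j\ge2$. Flatten two copies of $S_j$ into $D\times D^{j-1}$ matrices $S,S'$, and put $M=SS'^\top$. The left side of (17) is the trace of the product of the second-moment matrices of $S^\top v$ and $S'^\top v'$. It is at most

$$(u\cdot v)^2(u\cdot v')^2+2\omega_j+D^{j-1}\omega_j^2.$$

Since $\omega_j=O(D^{-j/2-\eta})$, (17) holds.

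Otherwise $B$ is attained in the second family of (2), at some $j\ge3$. Let $M$ be $S_j$ contracted with $j-2$ independent copies of $S_1$. Conditioning on those copies bounds the left side of (17) by

$$(1+\omega_1)^{j-2}(u\cdot v)^2(u\cdot v')^2+\omega_j(1+D\omega_1)^{j-2}.$$

The formula for $B$ gives $D\omega_j(D\omega_1)^{j-2}=O(D^{-(j-1)\eta})$. The inequality $B\le1+2\mu_1a$ forces $\mu_j\le\mu_1$, so $B\ge1+2\mu_ja$ and $D\omega_j=O(D^{-\eta})$. Subtracting $B\le j/2+2\mu_ja$ from the formula for $(j-1)B$ gives $B\ge1/2+2\mu_1a$, so $\omega_1=O(D^{-\eta})$. These three estimates prove (17).

Let $W_r=M_1\cdots M_r$ be a product of independent copies. Put $\Gamma_r=\mathbb EW_r^\top W_r$, $x_r=u^\top\Gamma_ru$ and $y_r=\operatorname{tr}\Gamma_r$. Apply (17) to the eigenvectors of $\Gamma_r$ in the identity $\Gamma_{r+1}=\mathbb E[M^\top\Gamma_rM]$. This gives

$$x_{r+1}\le(1+\epsilon)x_r+\epsilon y_r/D,\qquad y_{r+1}\le(1+\epsilon)x_r+\epsilon y_r.$$

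Starting from $x_0=1$ and $y_0=D$, induction gives $x_r\le1+O(\epsilon)$ and $y_r=O(1+\epsilon^rD)$ for $r\le t$. In particular $y_t=O(1)$.

Take independent copies $W^{(1)},\dots,W^{(P)}$ of $W_t$. From a last block form $\widehat C_q=n^{-1}\sum_iY_i\mathbf h_q(X_i)$. As in Lemma C.2, it has mean $c_qu^{\otimes q}$ and covariance at most $(Cs^2/n)I$. Output

$$\widehat f(x)=\sum_{q=p}^P\langle\Theta_q,\mathbf h_q(x)\rangle,\qquad\Theta_q=(W^{(1)}\otimes\cdots\otimes W^{(q)})\widehat C_q.$$

Each $\Theta_q$ has mean $c_qu^{\otimes q}$, and

$$\mathbb E\|\Theta_q\|_F^2=\mathbb E\langle\widehat C_q,\Gamma_t^{\otimes q}\widehat C_q\rangle\le c_q^2x_t^q+Cs^2y_t^q/n.$$

The risk is at most $\sum_q(\mathbb E\|\Theta_q\|_F^2-c_q^2)=O(\epsilon+s^2/n)$. This is $O(D^{-\eta})$ because $B\ge1+2a$. □

## D Label polynomials under non-Gaussian noise

### D.1 The polynomial exponent

We use one estimate from Anonymous (2027). With the prior and target of Section B.2, put $T_i=f(U\cdot X_i)/s$. For multiindices $\alpha$, define $\kappa_\alpha(X,x)$ by

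$$\mathbb E_U[FT^\alpha]=\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}\kappa_{\alpha'}\,\mathbb E_UT^{\alpha-\alpha'},\qquad\text{and put}\qquad E_k=\sum_{|\alpha|=k}\frac{\mathbb E\kappa_\alpha^2}{\alpha!}.$$

Let $C_*$ be the least slope in $a$ among the lines of intercept one defining $B_f(a)$. Put $\tau=\min\{a,\eta/C_*\}$ and $c'=\tau/(40P+80)$. Theorem Q.3 and the proof of Corollary Q.4 in that paper give, for large $D$ and $N\le D^{B_f(a)-\eta}$,

$$E_k\le D^{-\tau k/2}\qquad(1\le k\le D^{c'}).\tag{18}$$

These quantities do not involve the noise law. As in Section B.3, $E_0\le1/D$.

**Lemma D.1.** *If $\phi$ is a polynomial of total degree at most $L$ in $N$ variables, then $\sum_i\|\partial_i\phi\|^2\le23L^5\|\phi\|^2$ in $L^2(w^{\otimes N})$.*

*Proof.* The derivative of the $k$th orthonormal Legendre polynomial has squared norm $k(k+1)(2k+1)/2\le3k^3$. Hence $\int\phi'^2\le3L^4\int\phi^2$ on $[-1,1]$, and by scaling on every $[-r,r]$ with $r\ge1$. The function $w_1=\min\{w,w(1)\}$ is a positive mixture of indicators of such intervals, and $w_1\le w\le e^2w_1$. Subtracting the mean gives $\|\phi'\|^2\le23L^4\operatorname{Var}\phi$ in one variable.

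Apply this in each coordinate. The expected conditional variances sum to at most $L\|\phi\|^2$, since each Efron–Stein component involves at most $L$ coordinates. □

*Proof of Theorem 3.1.* Proposition C.1 gives the upper bound. For the lower bound take $1\le L\le D^{c'}$, and fix the design, query and seed. The prediction is then a polynomial $g$ of degree at most $L$ in $Y/s=T+\xi$. Put $\bar g(y)=\mathbb E_Ug(T+y)$, so that $\|\bar g\|^2\le\mathbb Eg^2$. Taylor's formula and the definition of $\kappa_\alpha$ give

$$\mathbb E_U[Fg(T+y)]=\sum_{|\alpha|\le L}\frac{\kappa_\alpha}{\alpha!}\,\partial^\alpha\bar g(y).$$

With $b=23L^5$, iterating Lemma D.1 gives $\sum_{|\alpha|=k}\|\partial^\alpha\bar g\|^2/\alpha!\le b^k\|\bar g\|^2/k!$. Average the last display over $y=\xi$ and apply Cauchy–Schwarz:

$$(\mathbb E[Fg])^2\le e\,\mathbb Eg^2\sum_{|\alpha|\le L}b^{|\alpha|}\kappa_\alpha^2/\alpha!.$$

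Complete the square as after (11), and average over the design, query and seed. The prior risk is at least $1-e\sum_{k\le L}b^kE_k$. For large $D$ we have $b\le D^{\tau/4}$, so this tends to one by (18). □

### D.2 The Laplace gap

*Proof of Corollary 3.2.* Here $\mu_p=1$, and every finite $\mu_j$ with $j<p$ equals $3/2$. Substitution in (2) gives the stated formula.

In $B_f(a)$, every line with $j<p$ is at least $1+4a$. The line of the second family with $j=p$ is absent for even $f$, and otherwise is at least $1+(4-\frac2{p-1})a$. Finally $p/2+2a>1+3a$ when $a<(p-2)/2$. Each of these values exceeds $B_{f,3/2}(a)$, proving strict inequality.

The last assertion uses the superorthogonal polynomials of Oko et al. (2024): for each $k\ge2$, some nonconstant polynomial $f$ satisfies $\mathbb E[h_jf^m]=0$ for all $1\le j,m\le k$. We include a short proof, along the lines of Proposition Q.10 of Anonymous (2027).

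By Lyapunov's convexity theorem, partition $\mathbb R$ into sets $O_1,\dots,O_k$ of Gaussian measure $1/k$ with $\int_{O_l}h_j\,d\gamma=0$ for $1\le j\le k$. Put $g=\sum_ll\,\mathbf 1_{O_l}$. The map $v\mapsto(\mathbb E[h_jv^m])_{j,m\le k}$ is continuously differentiable on $L^{2k}(\gamma)$ and vanishes at $g$.

Its derivative there is onto, because the functions $h_jg^{m-1}$ are linearly independent. Indeed, suppose $\sum_jh_j\,\pi_j(g)=0$ with $\deg\pi_j<k$. Restricting to $O_l$ forces $\pi_j(l)=0$ for all $j$ and $l$, so every $\pi_j$ is zero.

Polynomials are dense in $L^{2k}(\gamma)$, so the derivative is invertible on some $k^2$-dimensional space of polynomials. By the implicit function theorem, any polynomial close enough to $g$ becomes an exact zero after a small correction from this space. The result is nonconstant because $g$ is.

Centering and normalizing preserve these vanishing moments. The resulting link has $p>k$ and $m_j>k$ for $j\le k$. By (2), $B_f(a)\ge\min\{1+ka,\,k/2\}$, which exceeds $r$ for large $k$. □
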